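# Characterizing the Probability Spaces on Which CVaR Generates Every Distortion Risk Measure with the Fatou Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *distortion risk measure* is a coherent, comonotonic, law invariant risk measure. We also require the Fatou property, which is automatic on finite spaces. Bertsimas and Brown (2009) proved that on finitely many equally likely scenarios every such measure is a mixture of conditional value-at-risk (CVaR) measures, and from this they derived uncertainty sets for robust linear optimization. Kusuoka (2001) had obtained the same representation on atomless spaces. We determine all probability spaces on which it holds. List the atoms in order of decreasing probability. On an infinite space, the representation holds if and only if each atom is strictly lighter than the mass left after it and its predecessors are removed. On a finite space with at least two atoms, it holds if and only if this inequality is satisfied by all atoms but the last two, these two are equally likely, and every probability is an integer multiple of theirs. On every other nontrivial space, some distortion risk measure induces an uncertainty set in three dimensions that no CVaR mixture induces. If comonotonicity is dropped, the corresponding representation by suprema of CVaR mixtures holds only on atomless spaces and finite uniform spaces.

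*Subject classifications:* robust optimization; uncertainty sets; distortion risk measures; Kusuoka representation.

## 1. Introduction

A linear constraint $\tilde{\mathbf a}'\mathbf x\ge b$ with random coefficients can be protected by requiring $\mu(\tilde{\mathbf a}'\mathbf x-b)\le0$ for a coherent risk measure $\mu$ (Artzner et al. 1999). This requirement is equivalent to a robust constraint

$$\mathbf a'\mathbf x\ge b\qquad\forall\,\mathbf a\in\mathcal U,$$

where the convex set $\mathcal U$ depends on $\mu$ and on the data. Bertsimas and Brown (2009, Theorems 4.2 and 4.3) identified $\mathcal U$ when $\mu$ is a distortion risk measure on $N$ equally likely scenarios. In that setting $\mu$ is a mixture of $N$ CVaR measures, and $\mathcal U$ is the corresponding mixture of CVaR polytopes.

Equal probabilities are lost as soon as observations repeat or scenarios are weighted. Bertsimas and Brown handle rational probabilities by replicating scenarios. Replication changes the probability space, however, so it covers only the risk measures that extend to the larger space. Their Remark 4.2 shows that the representation already fails for the probabilities $(1/3,2/3)$.

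In this paper we replace the hypothesis of equal probabilities by a necessary and sufficient one. Let $p_1\ge p_2\ge\cdots$ be the probabilities of the atoms, and put

$$r_k=1-p_1-\cdots-p_k .$$

For risk measures with the Fatou property, our results are the following.

1. On a space of $N\ge2$ atoms, every distortion risk measure is a CVaR mixture if and only if $p_{N-1}=p_N$, every $p_k$ is an integer multiple of $p_N$, and $p_k<r_k$ for $k\le N-2$. The class is then generated by exactly $1/p_N$ CVaR measures (Theorem 3.1).

2. On an infinite space, every distortion risk measure is a CVaR mixture if and only if $p_k<r_k$ for every atom (Theorem 4.1). This covers countable spaces, spaces with both atoms and a continuous part, and atomless spaces.

3. The same conditions decide whether all the induced uncertainty sets are mixtures of CVaR sets (Theorem 5.1).

4. Every law invariant coherent risk measure is a supremum of CVaR mixtures if and only if the space is atomless or finite and uniform (Theorem 6.1). Only the necessity is new here.

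The closest earlier results are those of Kusuoka (2001) for atomless spaces and of Bertsimas and Brown (2009) for finite uniform spaces; Kania (2026) gives a recent account of the uniform case. Jouini et al. (2006) showed that the Fatou property is automatic in Kusuoka's setting. On general spaces, representations have been obtained by strengthening the axioms. Leitner (2005) and Grechuk and Zabarankin (2012) assume consistency with second-order stochastic dominance or with the convex order. Noyan and Rudolf (2015) introduce a property called functional coherence. Shapiro (2013) also discusses the difficulties that atoms cause. We keep the original axioms and classify the spaces instead. To our knowledge, no such classification has appeared.

The main difficulty is sufficiency on countable spaces. The atomless and uniform proofs both apply submodularity to two different events of equal probability. Under our condition, an event can be the only one with its probability. We therefore use a different argument, based on a one-sided comparison inequality for measures on the unit interval (Lemma 4.5).

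Section 2 collects background. Sections 3 and 4 treat finite and infinite spaces. Section 5 turns to uncertainty sets, §6 drops comonotonicity, and §7 concludes.

**Notation.** We identify events that differ by a null set. An *atom* is an event of positive probability with no subevent of smaller positive probability. A space is *finite* if it is a union of finitely many atoms, and *infinite* otherwise. We exclude the trivial space consisting of one atom. We write $\mathcal R=\{\mathbb P(A):A\in\mathcal F\}$ and $[n]=\{1,\dots,n\}$. The length of an interval $W$ is $|W|$.

## 2. Background from Risk Theory

### 2.1. Distortion Risk Measures

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$, and regard $X\in L^\infty$ as a reward.

**Definition 2.1.** A function $\mu:L^\infty\to\mathbb R$ is a *coherent risk measure* if it is nonincreasing, convex and positively homogeneous, and $\mu(X+c)=\mu(X)-c$ for constants $c$. It is a *distortion risk measure* if it also has the following properties.

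1. *Comonotonicity:* $\mu(X+Y)=\mu(X)+\mu(Y)$ whenever $(X(\omega)-X(\omega'))(Y(\omega)-Y(\omega'))\ge0$ for all $\omega,\omega'$.
2. *Law invariance:* $\mu(X)=\mu(Y)$ whenever $X$ and $Y$ have the same distribution.
3. *Fatou property:* $\mu(X)\le\liminf_n\mu(X_n)$ whenever the $X_n$ are uniformly bounded and converge to $X$ almost surely.

Coherent risk measures are continuous in the supremum norm, so the third property always holds on a finite space.

The basic examples are

$$\mathrm{CVaR}_\alpha(X)=\inf_{t\in\mathbb R}\Big\{t+\frac1\alpha\,\mathbb E[(-X-t)^+]\Big\},\qquad 0<\alpha\le1 \tag{1}$$

(Rockafellar and Uryasev 2000), together with $\mathrm{CVaR}_0(X)=\operatorname{ess\,sup}(-X)$.

**Definition 2.2.** A *CVaR mixture* is a risk measure $\int_{[0,1]}\mathrm{CVaR}_\alpha\,\lambda(d\alpha)$, where $\lambda$ is a probability measure. The space is *CVaR-generated* if every distortion risk measure on it is a CVaR mixture.

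### 2.2. Distortion Functions

A set function $g$ is *submodular* if $g(A\cup B)+g(A\cap B)\le g(A)+g(B)$ for all events $A,B$.

**Theorem 2.1 (Schmeidler 1986).** *The comonotonic coherent risk measures are exactly the functions*

$$\mu(X)=\int_{-\infty}^0\big(g\{-X>z\}-1\big)\,dz+\int_0^\infty g\{-X>z\}\,dz,$$

*where $g$ is monotone and submodular, $g(\varnothing)=0$, and $g(\Omega)=1$. Moreover, $g(A)=\mu(-\mathbf 1_A)$.*

Call $\theta:\mathcal R\to[0,1]$ *admissible* if $\theta(0)=0$, $\theta(1)=1$, and $\theta\circ\mathbb P$ is monotone, submodular and continuous along increasing sequences of events. For a loss $Z\in L^\infty$, put

$$H_\theta(Z)=\int_{-\infty}^0\big(\theta(\mathbb P\{Z>z\})-1\big)\,dz+\int_0^\infty\theta(\mathbb P\{Z>z\})\,dz .$$

A *concave distortion* is a concave nondecreasing function $\psi$ on $[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. It may jump at $0$. The following reduction is standard.

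**Lemma 2.1.** *The distortion risk measures are exactly the functions $X\mapsto H_\theta(-X)$ with $\theta$ admissible. Such a measure is a CVaR mixture if and only if $\theta$ is the restriction to $\mathcal R$ of a concave distortion.*

**Proof.** In Theorem 2.1, $\mu$ is law invariant exactly when $g(A)$ depends only on $\mathbb P(A)$. The Fatou property, applied to indicators, makes $g$ continuous along increasing sequences.

Conversely, suppose that $g$ has this continuity and that $Z_n\to Z$ almost surely and boundedly. Since $\{Z>z\}\subseteq\liminf_n\{Z_n>z\}$, we have $g\{Z>z\}\le\liminf_n g\{Z_n>z\}$. Fatou's lemma then gives the Fatou property.

Finally, $\mathrm{CVaR}_\alpha$ corresponds to $\min\{s/\alpha,1\}$, and $\mathrm{CVaR}_0$ corresponds to $\mathbf 1\{s>0\}$. The mixtures of these functions are exactly the concave distortions (Föllmer and Schied 2004, §4.6). Since $\mu$ determines $\theta$ on $\mathcal R$, the second claim follows. □

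## 3. Distortion Risk Measures on Finite Spaces

We first find the finite spaces on which Theorem 4.2 of Bertsimas and Brown (2009) remains true.

**Theorem 3.1.** *A finite space with atom probabilities $p_1\ge\cdots\ge p_N$, $N\ge2$, is CVaR-generated if and only if*

*(a) $p_{N-1}=p_N$ and every $p_k$ is an integer multiple of $p_N$, and*

*(b) $p_k<r_k$ for all $k\le N-2$.*

*In that case, with $D=1/p_N$, every distortion risk measure has a unique representation*

$$\mu=\sum_{j=1}^D\lambda_j\,\mathrm{CVaR}_{j/D},\qquad\lambda_j\ge0,\quad\sum_{j=1}^D\lambda_j=1. \tag{2}$$

**Proof.** Consider a triple $T=(A,i,j)$ consisting of an event $A$ and two distinct atoms $i,j$ outside $A$. With $s=\mathbb P(A)$, define

$$\Delta_T\theta=\theta(s+p_i)+\theta(s+p_j)-\theta(s)-\theta(s+p_i+p_j).$$

By the usual local criterion, $\theta\circ\mathbb P$ is submodular if and only if $\Delta_T\theta\ge0$ for all $T$.

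*Necessity.* Write $\mathcal R=\{0=s_0<\cdots<s_D=1\}$, and let $h_l(s)=\min\{s,s_l\}$. We have $\Delta_Th_l\ge0$, with strict inequality exactly when $s_l$ lies in the open interval $J_T=(s,s+p_i+p_j)$.

Fix $m\in[D-1]$, and suppose that no triple has $J_T\cap\mathcal R=\{s_m\}$. Then whenever $\Delta_Th_m>0$, we also have $\Delta_Th_l>0$ for some $l\ne m$. There are finitely many triples, so for small $\varepsilon\in(0,1)$ the function

$$\theta=\sum_{l\in[D]\setminus\{m\}}h_l-\varepsilon h_m$$

satisfies $\Delta_T\theta\ge0$ for all $T$. It is increasing because $h_D$ is the identity. Hence $\theta/\theta(1)$ is admissible. But $\theta(s_m)$ lies strictly below the chord between $s_{m-1}$ and $s_{m+1}$, so by Lemma 2.1 the space is not CVaR-generated.

On a CVaR-generated space, therefore, each $m\in[D-1]$ has a triple with $J_T\cap\mathcal R=\{s_m\}$. For that triple,

$$s=s_{m-1},\qquad s+p_i=s+p_j=s_m,\qquad s+p_i+p_j=s_{m+1}.$$

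Consecutive gaps in $\mathcal R$ are thus equal. It follows that $s_m=m/D$ and $p_i=p_j=1/D$, which gives (a).

Put $w_k=Dp_k$. By exchanging atoms of equal probability, we may take $\{i,j\}=\{N-1,N\}$ in each of these triples. Hence

$$\text{each of }0,1,\dots,D-2\text{ is a subset sum of }w_1,\dots,w_{N-2}. \tag{3}$$

For $k\le N-2$, let $t_k=w_{k+1}+\cdots+w_{N-2}=Dr_k-2$. Since $t_k+1\le D-2$, some subset has sum $t_k+1$, and it must use an index at most $k$. Thus $w_k\le t_k+1$, which is (b).

*Sufficiency.* Assume (a) and (b), and define $D=1/p_N$, $w_k$ and $t_k$ as above. Then $w_k\le t_k+1$ for $k\le N-2$. If the subset sums of $w_{k+1},\dots,w_{N-2}$ are $0,\dots,t_k$, then adjoining $w_k$ gives all of $0,\dots,t_k+w_k$. Backward induction yields (3). This is the criterion of J. L. Brown (1961) for complete sequences.

The rest follows the argument of Bertsimas and Brown. Let $\theta$ be admissible, and put $q_j=\theta(j/D)-\theta((j-1)/D)$ for $j\in[D]$ and $q_{D+1}=0$. By (3), the triples $(A,N-1,N)$ give $q_1\ge\cdots\ge q_D$. Monotonicity gives $q_D\ge0$. Equation (2) is equivalent to $q_i=\sum_{j\ge i}\lambda_j/j$ for all $i$. Its unique solution is $\lambda_j=j(q_j-q_{j+1})$, and these numbers are nonnegative and sum to one. □

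**Example 3.1 (Repeated Observations).** Let the atoms be the distinct values in a sample, weighted by frequency. The space is CVaR-generated whenever the number of values seen exactly once exceeds the largest multiplicity. Much more uneven counts also qualify. The counts $(2^{N-3},\dots,4,2,1,1,1)$ satisfy (a) and (b), and the number of generators is then $2^{N-2}+1$.

**Example 3.2 (Replication Loses Risk Measures).** The probabilities $(1/2,1/4,1/4)$ satisfy (a) but not (b). On this space,

$$\mu(X)=-\tfrac12\big(X(\omega_1)+\min\{X(\omega_2),X(\omega_3)\}\big)$$

is a distortion risk measure. Its function $\theta$ takes the values $0,\frac12,\frac12,1,1$ at $0,\frac14,\frac12,\frac34,1$ and is not concave. Hence $\mu$ does not extend to a distortion risk measure on four equally likely scenarios.

## 4. Distortion Risk Measures on Infinite Spaces

On infinite spaces the arithmetic condition disappears.

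**Theorem 4.1.** *An infinite probability space is CVaR-generated if and only if $p_k<r_k$ for every atom $k$.*

**Example 4.1.** An atomless space satisfies the condition vacuously. A space with one atom and an atomless remainder satisfies it exactly when $p_1<1/2$. The geometric distribution $p_k=(1-\kappa)\kappa^{k-1}$ satisfies it exactly when $\kappa>1/2$. No Poisson distribution does, since there $r_k/p_k\to0$.

**Remark 4.1.** In the geometric example, suppose that $\kappa>1/2$ and $\kappa+\kappa^2<1$. Then $p_k>p_{k+1}+p_{k+3}+\cdots$ for all $k$. By looking at the first index where two events differ, we see that the set of even indices is the only event with its probability. Submodularity therefore gives no midpoint concavity inequality at that value directly.

### 4.1. Necessity

**Proposition 4.1.** *If the space is infinite and $p_k\ge r_k$ for some $k$, then it is not CVaR-generated.*

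**Proof.** Put $r=r_k>0$, and call the first $k$ atoms *heavy*. An event that contains a heavy atom has probability at least $p_k$. Any other event has probability at most $r$.

If $p_k>r$, let $\theta(s)=\mathbf 1\{s>r\}$. Then $\theta(\mathbb P(A))$ indicates whether $A$ contains a heavy atom, so $\theta$ is admissible. It violates concavity at the points $0,r,1$ of $\mathcal R$.

If $p_k=r$, consider the continuous increasing function

$$\theta(s)=2s-s^2+2r(s-r)^+ .$$

For events $A,B$, let $s=\mathbb P(A\cap B)$, $u=\mathbb P(A\setminus B)$ and $v=\mathbb P(B\setminus A)$. We must check that

$$\theta(s+u)+\theta(s+v)-\theta(s)-\theta(s+u+v)\ge0 .$$

The polynomial part of $\theta$ contributes $2uv$. The last term contributes at least $-2r\min\{u,v\}$, and it contributes zero unless $s<r<s+u+v$. In that case $A\cup B$ contains a heavy atom and $A\cap B$ does not, so $\max\{u,v\}\ge r$. The inequality follows, and $\theta/\theta(1)$ is admissible.

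The complement of the heavy atoms is not an atom, so it contains an event of some probability $u\in(0,r)$. Then $r-u$, $r$ and $r+u$ belong to $\mathcal R$, and

$$\theta(r-u)+\theta(r+u)-2\theta(r)=2u(r-u)>0 .$$

Again concavity fails. □

### 4.2. Overlapping Cylinders

For the rest of §4, the space is infinite and $p_k<r_k$ for every atom. We begin by passing to a partition whose probabilities decrease at a controlled rate.

**Lemma 4.1.** *There is a partition of $\Omega$ into events $E_1,E_2,\dots$ such that $c_n=\mathbb P(E_n)$ and $\ell_n=\sum_{i>n}c_i$ satisfy*

$$\ell_{n-1}/4\le c_n<\ell_{n-1}/2\qquad(n\ge1). \tag{4}$$

**Proof.** If the atomless part has mass $c>0$, split it into pieces of masses $(c/3)(2/3)^j$, $j\ge0$. Each piece has half the total mass of the later pieces. List the pieces and the atoms together in nonincreasing order of mass, keeping the order of the atoms.

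Every entry of this list is strictly lighter than the total mass after it. This is clear for a piece. If no piece precedes atom $k$, the mass after it is $r_k>p_k$. Otherwise the last preceding piece has mass at least $p_k$, and the later pieces have total mass at least $2p_k$.

Now let $E_n$ be the union of the shortest initial run of unused entries with mass at least $\ell_{n-1}/4$. If the run has one entry, its mass is below $\ell_{n-1}/2$ by the preceding paragraph. Otherwise all its entries are lighter than $\ell_{n-1}/4$, and minimality gives the same bound. □

From (4) we obtain

$$\ell_n/3\le c_n<\ell_n,\qquad \ell_{n-1}/2<\ell_n\le3\ell_{n-1}/4. \tag{5}$$

Write $c(S)=\sum_{i\in S}c_i$. We need a greedy construction that goes back to Kakeya (1914). Given $u\in(0,\ell_n]$, run through $i=n+1,n+2,\dots$, and subtract $c_i$ whenever it is strictly smaller than the current remainder. After step $i$ the remainder lies in $(0,\ell_i]$. This gives the first fact below, and the second follows by taking complements.

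- Every $u\in(0,\ell_n]$ equals $c(U)$ for an infinite set $U\subseteq\{n+1,n+2,\dots\}$.
- Every $u\in[0,\ell_n)$ equals $c(U)$ for a set $U\subseteq\{n+1,n+2,\dots\}$ that omits infinitely many indices.

In particular, $\mathcal R=[0,1]$.

**Lemma 4.2.** *Let $h:[0,\ell_n]\to\mathbb R$ be lower semicontinuous. If $h(c(U))\le h(c(V))$ whenever $U\subseteq V\subseteq\{n+1,n+2,\dots\}$, then $h$ is nondecreasing.*

**Proof.** Fix $u$, and let $v$ be the least minimizer of $h$ on $[u,\ell_n]$. If $v>u$, write $v=c(V)$ with $V$ infinite. Removing a large index from $V$ produces a minimizer in $[u,v)$, a contradiction. Hence $u$ minimizes $h$ on $[u,\ell_n]$. □

**Definition 4.1.** For $n\ge0$ and $S\subseteq[n]$, the interval

$$I(n,S)=[\,c(S),\,c(S)+\ell_n)$$

is a *cylinder of level $n$*. Its *left child* is $I(n+1,S)$, and its *right child* is $I(n+1,S\cup\{n+1\})$. A finite nonnegative Borel measure $\nu$ on $[0,1)$ is *decreasing* if

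$$\nu(c(S)+E)\ge\nu(c(S')+E) \tag{6}$$

for all $n$, all $S\subseteq S'\subseteq[n]$ and all Borel sets $E\subseteq[0,\ell_n)$.

The left child shares the left end of its parent, and the right child shares the right end. The two children overlap because $c_{n+1}<\ell_{n+1}$. Consequently, the descendants of a cylinder at any fixed level cover it, and their interiors cover its interior.

**Lemma 4.3.** *Every admissible $\theta$ is nondecreasing and left-continuous. The measure $\nu_\theta$ defined by $\nu_\theta[x,y)=\theta(y)-\theta(x)$ is decreasing.*

**Proof.** The set function $f(S)=\theta(c(S))$ is monotone, submodular and continuous along increasing sequences.

Suppose that $c(S_j)\to s$. Every subsequence has a further subsequence along which $S_j$ converges coordinatewise to some $S$, and then $c(S)=s$. Along it, $\liminf_j f(S_j)\ge f(S\cap[n])$ for every $n$, and the right side tends to $\theta(s)$. Thus $\theta$ is lower semicontinuous. By Lemma 4.2 it is nondecreasing, and therefore also left-continuous.

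Fix $S\subseteq S'\subseteq[n]$, and put

$$h(u)=\theta(c(S)+u)-\theta(c(S')+u),\qquad0\le u\le\ell_n .$$

For $U\subseteq V\subseteq\{n+1,n+2,\dots\}$, submodularity applied to $S\cup V$ and $S'\cup U$ gives $h(c(U))\le h(c(V))$.

The function $h$ is left-continuous and has right limits. If $u<\ell_n$, write $u=c(U)$ with infinitely many omitted indices $i$. For these indices $h(u+c_i)\ge h(u)$, so $h(u+)\ge h(u)$. Hence $h$ is lower semicontinuous, and Lemma 4.2 shows that it is nondecreasing. This is (6) for half-open intervals $E$, and (6) for Borel sets follows. □

### 4.3. A Comparison Inequality for Decreasing Measures

In this subsection $\nu$ is a decreasing measure. All intervals have the form $[x,y)$, and $\operatorname{av}W=\nu(W)/|W|$. We first compare averages within one cylinder.

**Lemma 4.4.** *Let $I=[\sigma,\tau)$ be a cylinder, and let $W\subseteq I$ be an interval.*

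*(i) If $0<l\le|W|/4$, then $\operatorname{av}[\tau-l,\tau)\le8\operatorname{av}W$.*

*(ii) If $0<l\le|I|$, and $W$ has length at least $l$ or ends at $\tau$, then $\operatorname{av}W\le24\operatorname{av}[\sigma,\sigma+l)$.*

**Proof.** Let $n$ be the level of $I$. By (6), every descendant $J$ of level $m\ge n$ satisfies

$$\nu[\tau-\ell_m,\tau)\le\nu(J)\le\nu[\sigma,\sigma+\ell_m). \tag{7}$$

(i) Take the largest $m$ with $\ell_m\ge l$. By (5), $\ell_m<2l$. The interval $W$ contains $\lfloor|W|/(4l)\rfloor\ge|W|/(8l)$ disjoint intervals of length $4l$. Each of them contains a level-$m$ descendant, namely any one that covers its midpoint. The first inequality in (7) gives the claim.

(ii) Take the least $m\ge n$ with $\ell_m\le l$. Then $\ell_m>l/2$.

Any subinterval $[y,y')$ of $I$ of length at most $\ell_m$ is covered by two level-$m$ descendants. To see this, take the descendant with the largest left end not exceeding $y$; it contains $y$. If it ends before $y'$, a descendant containing its right endpoint starts after $y$, and so reaches past $y'$.

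If $|W|\ge l$, the second inequality in (7) now gives

$$\nu(W)\le2\big\lceil|W|/\ell_m\big\rceil\,\nu[\sigma,\sigma+l)\le6\,\frac{|W|}{l}\,\nu[\sigma,\sigma+l).$$

This proves the claim with constant $6$.

It remains to treat $W=[\tau-l',\tau)$ with $l'<l$. If $l'>l/4$, then $\operatorname{av}W\le4\operatorname{av}[\tau-l,\tau)$, and the bound just proved applies. If $l'\le l/4$, apply (i) to the interval $[\sigma,\sigma+l)$. □

Each use of Lemma 4.4 costs a constant factor, so we cannot apply it once at every scale. Instead we translate an interval at no cost for as long as possible. We then show that a bounded number of applications finishes the comparison.

**Lemma 4.5.** *Let $C=242\cdot24^3$. If $0\le s<s+\eta\le t<1$, there is an interval $[t,t+l)\subseteq[0,1)$ with $0<l\le\eta$ and*

$$\operatorname{av}[t,t+l)\le C\operatorname{av}[s,s+\eta).$$

**Proof.** Put $a=\operatorname{av}[s,s+\eta)$. Call a point $y$ *$b$-light* if some interval $[y,y+l)\subseteq[0,1)$ with $0<l\le\eta$ has average at most $b$. Applying Lemma 4.4(ii) to the intervals $[y,\min\{y+\eta,\tau\})$ gives the following rule.

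$(*)$ If the left end of a cylinder of length at least $\eta$ is $b$-light, then every point of that cylinder is $24b$-light.

*Step 1: Translation.* Let $W=[x,x+\eta)$, starting with $x=s$. If $W$ lies in some left child of level $j$ and $x+c_j+\eta\le t$, replace $x$ by $x+c_j$. By (6), this does not increase $\nu(W)$. Each move has length $c_j\ge\ell_j/3\ge\eta/3$, so after finitely many moves none is available. At that point $\operatorname{av}W\le a$, $x+\eta\le t$, and

$$t<x+\eta+c_j\quad\text{whenever $W$ lies in a left child of level $j$.} \tag{8}$$

*Step 2: The last cylinder containing $W$.* Start from $I_0=[0,1)$. Pass to the right child if it contains $W$, and otherwise to the left child if it contains $W$. Stop when neither does. Let $I_0\supseteq\cdots\supseteq I_M$ be the resulting sequence, and let $\tau$ be the right end of $I_M$.

Write $[\sigma^*,\tau)$ for the right child of $I_M$, and $\tau^*$ for the right end of its left child. Since neither child contains $W$,

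$$x<\sigma^*<\tau^*<x+\eta\le\tau .$$

We claim that some interval that starts at $\sigma^*$ and lies in $W$ has average at most $10a$. If $x+\eta-\sigma^*\ge\eta/8$, the interval $[\sigma^*,x+\eta)$ has average at most $8a$. Otherwise $[x,\sigma^*)$ lies in the left child and has length greater than $7\eta/8$, while $\tau^*-\sigma^*<\eta/8$. Lemma 4.4(i) then gives $\operatorname{av}[\sigma^*,\tau^*)\le64a/7$. This proves the claim.

For $y\in[x,\tau)$, put $W_y=[y,\min\{y+\eta,\tau\})$. If $y\ge\sigma^*$, Lemma 4.4(ii) in the right child gives $\operatorname{av}W_y\le240a$. If $y<\sigma^*$, then $W_y\subseteq W\cup W_{\sigma^*}$. Also $|W_y|\ge|W_{\sigma^*}|\ge\eta/2$, because $\tau-\sigma^*=\ell_{M+1}>\ell_M/2\ge\eta/2$. Hence $\operatorname{av}W_y\le2a+240a$.

Every point of $[x,\tau)$ is therefore $242a$-light. If $t<\tau$, we are done.

*Step 3: At most three more cylinders.* Suppose that $\tau\le t$. Then $\tau<1$, so some $I_j$ was chosen as a left child. Take the last such $j$. The right end of $I_j$ is $\tau$, and $\ell_j\ge\eta$.

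Let $\sigma_1$ be the left end of the sibling of $I_j$. The siblings overlap, so $\sigma_1<\tau$. The sibling does not contain $W$, so $\sigma_1>x$. Thus $\sigma_1$ is $242a$-light, and (8) gives

$$0<t-\sigma_1<\eta+c_j<2\ell_j. \tag{9}$$

As long as $\sigma_i+\ell_j\le t$, let $\sigma_{i+1}$ be the largest left end of a level-$j$ cylinder that is smaller than $\sigma_i+\ell_j$. The point $\sigma_i+\ell_j\in(0,1)$ is interior to some level-$j$ cylinder, so $\sigma_{i+1}>\sigma_i$. By maximality, $\sigma_{i+2}\ge\sigma_i+\ell_j$ whenever $\sigma_{i+2}$ is defined.

If $\sigma_4$ were defined, we would have $t\ge\sigma_3+\ell_j\ge\sigma_1+2\ell_j$, contrary to (9). Hence $t\in[\sigma_i,\sigma_i+\ell_j)$ for some $i\le3$. At most three applications of $(*)$ show that $t$ is $Ca$-light. □

### 4.4. Sufficiency

**Proof of Theorem 4.1.** Necessity is Proposition 4.1. For sufficiency, let $\theta$ be admissible. Let $\varphi$ be the density of the absolutely continuous part of $\nu_\theta$, and let $\mathrm{Leb}$ denote Lebesgue measure. By the Lebesgue differentiation theorem (Rudin 1987, Chapter 7), there is a set $G\subseteq(0,1)$ of full measure such that

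$$\big|\nu_\theta-\varphi(s)\,\mathrm{Leb}\big|\big([s,s+\eta)\big)=o(\eta)\qquad(s\in G,\ \eta\downarrow0). \tag{10}$$

Fix $s\in G$, and let $\nu=(\nu_\theta-\varphi(s)\,\mathrm{Leb})^+$. Lebesgue measure is translation invariant, and taking positive parts preserves inequalities between signed measures. By Lemma 4.3, $\nu$ is therefore decreasing. Lemma 4.5 and (10) give

$$\liminf_{l\downarrow0}\frac{\nu[t,t+l)}{l}=0\qquad\text{for every }t\in(s,1).$$

In particular, $\nu$ has no point masses in $(s,1)$, so its distribution function is continuous there. A continuous function whose lower right Dini derivative is everywhere nonpositive is nonincreasing. Hence $\nu$ vanishes on $(s,1)$, which means that

$$\nu_\theta\le\varphi(s)\,\mathrm{Leb}\quad\text{on }(s,1).$$

Since $s\in G$ was arbitrary, $\nu_\theta$ is absolutely continuous on $(0,1)$. By (10), we also have $\varphi(s')\le\varphi(s)$ for all $s<s'$ in $G$. Finally,

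$$\theta(y)=\nu_\theta(\{0\})+\int_0^y\varphi(s)\,ds\qquad(0<y\le1),$$

so $\theta$ is a concave distortion. Lemma 2.1 completes the proof. □

## 5. Connecting to Uncertainty Sets

Let $\tilde{\mathbf a}$ be a bounded random vector in $\mathbb R^d$, and let $\mu$ be coherent. The function $\mathbf x\mapsto\mu(-\tilde{\mathbf a}'\mathbf x)$ is finite and sublinear. It is therefore the support function of a unique compact convex set $\mathcal U(\mu)$. As in Theorem 3.1 of Bertsimas and Brown (2009),

$$\mu(\tilde{\mathbf a}'\mathbf x-b)\le0\iff\mathbf a'\mathbf x\ge b\quad\forall\,\mathbf a\in\mathcal U(\mu).$$

Put $\mathcal U_\alpha=\mathcal U(\mathrm{CVaR}_\alpha)$. We write $\int\mathcal U_\alpha\,\lambda(d\alpha)$ for the set whose support function is the $\lambda$-average of theirs. Mosler and Bazovkin (2014) study such uncertainty sets as weighted-mean trimmed regions.

**Theorem 5.1.** *(i) If the space satisfies the conditions of Theorem 3.1 or Theorem 4.1, then for each distortion risk measure $\mu$ there is a probability measure $\lambda$ such that*

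$$\mathcal U(\mu)=\int\mathcal U_\alpha\,\lambda(d\alpha) \tag{11}$$

*for every bounded $\tilde{\mathbf a}$. In the finite case, let $\hat{\mathbf a}_1,\dots,\hat{\mathbf a}_D$ list the values of $\tilde{\mathbf a}$, with the value on atom $k$ repeated $Dp_k$ times. With $q_i=\sum_{j\ge i}\lambda_j/j$ and $\lambda_j$ from (2), the set is the permutohull*

$$\mathcal U(\mu)=\operatorname{conv}\Big\{\sum_{i=1}^Dq_{\pi(i)}\hat{\mathbf a}_i:\ \pi\text{ a permutation of }[D]\Big\}.$$

*(ii) On any other space, there are a distortion risk measure $\mu$ and a random vector $\tilde{\mathbf a}$ with values in $\{0,1\}^3$ such that (11) fails for every $\lambda$.*

**Proof.** Equation (11) follows from Theorems 3.1 and 4.1 by comparing support functions. In the finite case, $\mathrm{CVaR}_{j/D}(-\tilde{\mathbf a}'\mathbf x)$ is the average of the $j$ largest numbers $\hat{\mathbf a}_i'\mathbf x$. By (2), $\mu(-\tilde{\mathbf a}'\mathbf x)$ gives weight $q_i$ to the $i$th largest. By the rearrangement inequality, this is the support function of the permutohull.

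For (ii), the proofs of Theorem 3.1 and Proposition 4.1 each supply an admissible $\theta$ that violates concavity at three points $\mathbb P(A_1)<\mathbb P(A_2)<\mathbb P(A_3)$. Take the corresponding $\mu$, and let $\tilde{\mathbf a}=(\mathbf 1_{A_1},\mathbf 1_{A_2},\mathbf 1_{A_3})$. The maximum of the $i$th coordinate over $\mathcal U(\mu)$ is $\theta(\mathbb P(A_i))$. Over the right side of (11), it is $\psi(\mathbb P(A_i))$ for a concave distortion $\psi$. These cannot agree for all three $i$. □

## 6. Coherent Risk Measures Without Comonotonicity

Kusuoka's second representation concerns suprema of CVaR mixtures. In contrast to Theorems 3.1 and 4.1, it extends to no new spaces. The two classes that remain are the *resonant* probability spaces of rearrangement theory (Bennett and Sharpley 1988, Chapter 2).

**Theorem 6.1.** *Every law invariant coherent risk measure with the Fatou property is a supremum of CVaR mixtures if and only if the space is atomless or consists of finitely many equally likely atoms.*

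**Proof.** On atomless spaces, the representation is due to Kusuoka (2001); see also Föllmer and Schied (2004, §4.5). The finite uniform case is also known (see Noyan and Rudolf 2015). There $\mu$ is a supremum of expected losses, and law invariance lets us replace each of them by its maximum over all permutations of the scenarios. That maximum is a CVaR mixture.

Now take any other space. Let $A_1,\dots,A_m$ be the atoms of the largest probability $p$. Their complement has positive probability and contains only lighter atoms. We can therefore partition it into finitely many events $B_1,\dots,B_n$ with probabilities in $(0,p)$.

*Construction.* Let $C_1=A_1\cup B_1$, and let $C_2,\dots,C_J$ list the remaining $A_i$ and $B_i$. Put $\beta_0=0$ and $\beta_j=\mathbb P(C_1\cup\cdots\cup C_j)$. Let $\psi$ interpolate $2s-s^2$ linearly at $\beta_0,\dots,\beta_J$, and set

$$\bar\psi(s)=\tfrac12\big(\psi(s)+\mathbf 1\{s>0\}\big).$$

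Choose $\gamma>0$ so that the intervals $[\beta_j-\gamma,\beta_j+\gamma]$, $1\le j<J$, are disjoint subsets of $(0,1)$, and so that

$$2\gamma<p-\max_i\mathbb P(B_i). \tag{12}$$

Obtain $\psi_j$ from $\bar\psi$ by replacing it with its chord on the $j$th of these intervals. Then $\psi_j$ is a concave distortion, $\psi_j\le\bar\psi$, and $\psi_j(\beta_j)<\bar\psi(\beta_j)$.

For a loss $Z$, let $M(Z)$ be the largest of its values on $A_1,\dots,A_m$. Define

$$F(Z)=\max\Big\{H_{\psi_1}(Z),\dots,H_{\psi_{J-1}}(Z),\ \tfrac12\big(H_\psi(Z)+M(Z)\big)\Big\}. \tag{13}$$

If $J=1$, only the last term appears. Each term, evaluated at $Z=-X$, is a coherent risk measure with the Fatou property. Hence so is $\mu(X)=F(-X)$.

*Law invariance.* We distinguish two cases, and the law of $Z$ determines which one applies.

Suppose first that, for some $j<J$, the function $z\mapsto\mathbb P\{Z>z\}$ takes no value in $(\beta_j-\gamma,\beta_j+\gamma)$. Then

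$$H_{\psi_j}(Z)=H_{\bar\psi}(Z)=\tfrac12\big(H_\psi(Z)+\operatorname{ess\,sup}Z\big).$$

The last term of (13) is then redundant, and the other terms depend only on the law of $Z$.

Otherwise there are $z_1>\cdots>z_{J-1}$ with $|\mathbb P\{Z>z_j\}-\beta_j|<\gamma$. They divide the real line into $J$ intervals, and $Z$ falls in the $j$th with probability less than $\mathbb P(C_j)+2\gamma$. By (12), $m$ of these intervals have probability less than $2p$, and the others have probability less than $p$.

Each of the $m$ intervals must thus contain the value of $Z$ on exactly one $A_i$. No other value of $Z$ can have probability $p$ or more. It follows that $M(Z)=\max\{z:\mathbb P\{Z=z\}\ge p\}$, so $F(Z)$ again depends only on the law.

*Failure of the representation.* Let $Z_0=J+1-j$ on $C_j$, and put

$$Z_\varepsilon=Z_0+\varepsilon\Big(\frac{\mathbf 1_{B_1}}{\mathbb P(B_1)}-\frac{\mathbf 1_{A_1}}{p}\Big).$$

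At $Z_0$ the last term of (13) equals $H_{\bar\psi}(Z_0)$. This strictly exceeds each $H_{\psi_j}(Z_0)$, because $\mathbb P\{Z_0>z\}=\beta_j$ on an interval of length one.

For small $\varepsilon>0$, the survival functions of $Z_\varepsilon$ and $Z_0$ differ only where both are at most $\beta_1$. Since $\psi$ is linear on $[0,\beta_1]$ and the means agree, $H_\psi(Z_\varepsilon)=H_\psi(Z_0)$. Also $M(Z_\varepsilon)=M(Z_0)-\varepsilon/p$. By continuity of the other terms, $F(Z_\varepsilon)<F(Z_0)$ for small $\varepsilon>0$.

On the other hand, $Z_0$ is the conditional expectation of $Z_\varepsilon$ given the partition $C_1,\dots,C_J$. Jensen's inequality in (1) gives $\mathrm{CVaR}_\alpha(-Z_0)\le\mathrm{CVaR}_\alpha(-Z_\varepsilon)$ for $\alpha>0$, and the same inequality is immediate for $\alpha=0$. It passes to mixtures and to their suprema. Hence $\mu$ is not a supremum of CVaR mixtures. □

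## 7. Conclusions

We have characterized the probability spaces on which coherence, comonotonicity, law invariance and the Fatou property force a risk measure to be a CVaR mixture. The test involves only the probabilities of the atoms. When it holds, a modeler who accepts these axioms loses nothing by working with mixtures of CVaR uncertainty sets. When it fails, using such mixtures is an additional assumption about preferences.

Two questions remain open.

1. *The Fatou property.* Our sufficiency proof on infinite spaces uses this property only in Lemma 4.3. We do not know whether it follows from the other axioms on every infinite space with $p_k<r_k$ for all $k$.

2. *Other generators.* On every finite space, the admissible functions form a polytope. When the conditions of Theorem 3.1 fail, some of its vertices are not CVaR measures. It would be useful to describe these vertices and their uncertainty sets.
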